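\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\uni}{\mathrm{uni}}
\newcommand{\pair}{\mathrm{pair}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\opnorm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accuracy of the Graphon Mean Field Approximation\\ from Two Moment Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
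\maketitle

\begin{abstract}
We study $N$ finite-state particles that interact in pairs on a weighted graph $G^N$. For a piecewise Lipschitz graphon $G$ and piecewise Lipschitz rates, a theorem of Allmeier and Gast bounds the $L_2$ bias of the graphon mean field approximation, at a fixed time, by a multiple of $1/N+\opnorm{G^N-G}$. We give a short proof that uses the equations for the first two moments, one integration by parts and Gr\"onwall's inequality. It yields the bound as originally stated when the rates are continuous in the label of the jumping particle, or are discontinuous in it only at multiples of $1/N$. For other piecewise Lipschitz rates, we show that the original statement can fail. The same proof then gives the bound with a bounded number of particles left out of the norm.

\medskip\noindent
\emph{Key words:} graphon, mean field approximation, bias, moment equations, Schur multiplier
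\end{abstract}

\section{Introduction}

A mean field approximation replaces a large Markov chain by a differential equation. For exchangeable particles its error is well understood: trajectories converge \citep{kurtz1970,kurtz1971}, and for smooth drifts the error on expected values is of order $1/N$ \citep{gast2017}. Particles placed on the nodes of a dense graph are usually not exchangeable. The natural approximation is then an integro-differential equation whose kernel is a graphon, the limit object for dense graphs \citep{lovasz2012}.

\citet{allmeier2024} studied the bias of this approximation. Let $X(t)$ collect the state indicators of the particles, viewed as a step function on $(0,1]$, and let $x(t)$ be the approximation. Their Theorem~1 states that, for a piecewise Lipschitz graphon and piecewise Lipschitz rates,
\begin{equation}\label{eq:AG}
\norm{\E X(t)-x(t)}\le \frac{C_A}{N}+C_B\opnorm{G^N-G},
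\end{equation}
where $\norm{\cdot}$ is the $L_2$ norm, $\opnorm{\cdot}$ is the operator norm on $L_2$, and the constants do not depend on $N$.\footnote{We refer throughout to the arXiv version of May 2024. We have not compared it with the journal version.} Their proof compares two generators along the flow of the limiting equation. This requires differentiating the flow in a function space, showing that the derivative is Lipschitz, and controlling a Taylor remainder. We show that these steps can be avoided.

\subsection{Contributions}

Our main contribution is a short, self-contained proof. We follow two numbers attached to the error $Z=X-x$:
\[
b=\norm{\E Z}\qquad\text{and}\qquad V=\sup_{\norm f\le1}\E\ip fZ^2 .
\]
Since the drift is quadratic, the equation for $\E Z$ has only one difficult term. It has the form
\[
\int_0^1 w_{uv}\,\E[Z_uZ_v]\,dv,
\]
where $w$ is a rate multiplied by $G$. Applying the Cauchy--Schwarz inequality for each $u$ bounds this term by a multiple of $\sqrt V$, which leads to the rate $N^{-1/2}$. We use instead that the kernel $\E[Z_uZ_v]$ has \emph{operator norm} at most $V$. An integration by parts in $v$ then bounds the term in $L_2$ by a multiple of $V$. The same integration by parts handles the kernel $G^N-G$, so one estimate covers both the graph error and the correlations between particles. Gr\"onwall's inequality for $b+V$ ends the proof.

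The statement \eqref{eq:AG} needs one correction. If a rate jumps inside a cell $((k-1)/N,k/N]$, then $x(t)$ may jump there too, whereas $\E X(t)$ is constant on the cell. This can cost $N^{-1/2}$ in $L_2$, so \eqref{eq:AG} is false for some piecewise Lipschitz rates (Proposition~\ref{prop:example}). The number of such cells is bounded independently of $N$. Under exactly the assumptions of Allmeier and Gast, Theorem~\ref{thm:main} proves \eqref{eq:AG} with these cells left out of the norm. When there are none, for instance for Lipschitz rates and any piecewise Lipschitz graphon, this is \eqref{eq:AG} itself.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:graphon} recall the particle system and the facts on graphons that we need. Section~\ref{sec:results} states the theorem, the counterexample and the consequences for two ways of sampling $G^N$. All proofs are in Section~\ref{sec:proofs}.

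\subsection{Related Work}

\paragraph{Individual-Based Approximations}
Besides \citet{allmeier2024}, the closest results concern the approximation with one differential equation per particle and state. For bounded rates its error is $O(1/N)$. \citet[Theorem~4.1]{allmeier2022} prove this by estimating second derivatives of the flow. \citet[Theorem~4.14]{keliger2024} use a backward graphical construction and an auxiliary branching structure, improving the square-root rate of \citet{horvath2022}. They also bound the covariance of each pair of particles; for earlier covariance estimates in spin systems, see \citet[Chapter~I]{liggett1985}.

The shortest earlier route to Theorem~\ref{thm:main} that we know is to prove one of these results and then compare the finite system of equations with the graphon equation. That comparison already calls for Lemmas~\ref{lem:parts} and~\ref{lem:rates} below and a Gr\"onwall argument. The only probabilistic estimate that we add to these ingredients is the second moment of a linear statistic. We need no coupling, no graphical construction and no bound on individual covariances. The cited results remain stronger in other respects: they hold for each particle, need no regularity of the rates, and cover interactions of higher order.

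\paragraph{Moment Equations}
Combining a second moment bound with Gr\"onwall's inequality is the classical way to prove a fluid limit \citep{kurtz1971,darling2008}. \citet{armbruster2016} gives a version that uses only differential equations. Our estimate of $V$ is of this kind, and it is close to the variance bound for subpopulations in \citet[Theorem~4.4]{keliger2024}. That the variance drives the bias is also familiar from exchangeable systems \citep{gast2017,gastvanhoudt2017}. What we add is the use of the operator norm to carry this principle over to the graphon setting.

\paragraph{Kernels and Discretization}
Lemma~\ref{lem:parts} is an elementary instance of the classical fact that sufficiently regular kernels are Schur multipliers; see \citet{birman2003}. The effect of discontinuities on $L_2$ convergence rates is known for deterministic dynamics on graphs \citep{medvedev2014}, and Proposition~\ref{prop:example} rests on the same effect.

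\section{The Particle System}\label{sec:model}

\subsection{The Interaction Model}

We use the model of \citet{allmeier2024}. Fix a matrix $G^N\in[0,1]^{N\times N}$, not necessarily symmetric. Particle $k\in\{1,\dots,N\}$ has the label $k/N$ and a state $S_k(t)\in\calS$. The states form a continuous time Markov chain in which one particle moves at a time. Particle $k$ jumps from $s$ to $s'\ne s$ at rate
\begin{equation}\label{eq:rate}
r^{\uni}_{k/N,\,s\to s'}+\frac1N\sum_{l=1}^N G^N_{kl}\,r^{\pair}_{k/N,\,l/N,\,s\to s',\,S_l(t)} .
\end{equation}
The unilateral rates $r^{\uni}_{u,s\to s'}$ and the pairwise rates $r^{\pair}_{u,v,s\to s',\sigma}$ are nonnegative functions of the labels $u,v\in(0,1]$. Expectations are conditional on $G^N$ and on the initial configuration.

\subsection{State Representation and Drift}

We call $I_k=((k-1)/N,k/N]$ the $k$th \emph{cell}. For $u\in I_k$ and $v\in I_l$, set
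\[
\bar u=k/N,\qquad G^N_{uv}=G^N_{kl},\qquad X_{u,s}(t)=\mathbf 1_{\{S_k(t)=s\}} .
\]
Thus $X_u(t)$ is a row vector in $\R^{\calS}$, and $\E X_u(t)$ is the law of $S_k(t)$.

Let $R^{\uni}_u$ and $R^\sigma_{uv}$ be the $\calS\times\calS$ matrices with zero row sums whose off-diagonal entries are $r^{\uni}_{u,s\to s'}$ and $r^{\pair}_{u,v,s\to s',\sigma}$, respectively. For $y:(0,1]\to\R^{\calS}$, define
\[
Q^N_u[y]=R^{\uni}_{\bar u}+\sum_{\sigma\in\calS}\int_0^1R^\sigma_{\bar u\bar v}\,G^N_{uv}\,y_{v,\sigma}\,dv .
\]
For $u\in I_k$, the rate \eqref{eq:rate} is the $(s,s')$ entry of $Q^N_u[X]$. The drift of $X_u$ is therefore $X_uQ^N_u[X]$.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For functions on $(0,1]$, products are pointwise, $\norm y^2=\int_0^1|y_u|^2du$, and $\ip fy=\sum_s\int_0^1f_{u,s}y_{u,s}\,du$. A \emph{profile} is a Borel function on $(0,1]$ whose values are probability vectors on $\calS$.

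\section{The Limiting Graphon}\label{sec:graphon}

A \emph{kernel} is a bounded Borel function $D:(0,1]^2\to\R$. We denote by $\opnorm D$ the norm of the operator $g\mapsto\int_0^1D_{\cdot v}\,g_v\,dv$ on $L_2(0,1]$. A \emph{graphon} is a kernel with values in $[0,1]$. For any graphon $G$ we have $\opnorm{G^N-G}\le1$.

\begin{definition}[Piecewise Lipschitz function]\label{def:lip}
A kernel $w$ is piecewise Lipschitz if there are a constant $L$ and intervals $\calA_i=(a_{i-1},a_i]$, with $0=a_0<\dots<a_K=1$, such that
\[
|w_{uv}-w_{u'v'}|\le L\,(|u-u'|+|v-v'|)
\]
whenever $(u,v)$ and $(u',v')$ lie in the same rectangle $\calA_i\times\calA_j$. The same definition applies to functions of $u$ alone.
\end{definition}

\section{Main Results}\label{sec:results}

\subsection{Assumptions}

Our assumptions are those of \citet{allmeier2024}.
\begin{itemize}
\item[$(A_1)$] The set $\calS$ is finite.
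\item[$(A_2)$] $G$ is a piecewise Lipschitz graphon.
\item[$(A_3)$] The rate functions in \eqref{eq:rate} are bounded and piecewise Lipschitz.
\end{itemize}
By taking a common refinement, we use one partition $\calA_1,\dots,\calA_K$ and one constant $L$ for $G$ and all rates. Let $M$ be a bound on the rates. From now on, $C$ denotes a constant that depends only on $|\calS|$, $K$, $L$ and $M$, and $\alpha\lesssim\beta$ means $\alpha\le C\beta$ for such a constant.

\begin{definition}[Split cell]
A cell $I_k$ is \emph{split} if one of the functions $u\mapsto r^{\uni}_{u,s\to s'}$ or $u\mapsto r^{\pair}_{u,v,s\to s',\sigma}$, restricted to $I_k$, is discontinuous. Let $m_N$ be the number of split cells. Let $\chi$ be the function equal to $0$ on the split cells and to $1$ elsewhere.
\end{definition}

A split cell has one of $a_1,\dots,a_{K-1}$ in its interior, so $m_N\le K-1$. On every other cell, the rates are continuous and piecewise $L$-Lipschitz in $u$, hence $L$-Lipschitz in $u$. Discontinuities of $G$, or of the rates in the variable $v$, do not split a cell.

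\subsection{The Graphon Mean Field Approximation}

Define
\[
P_u[y]=\sum_{\sigma\in\calS}\int_0^1R^\sigma_{uv}\,G_{uv}\,y_{v,\sigma}\,dv,
\qquad Q_u[y]=R^{\uni}_u+P_u[y].
\]
The map $P$ is linear and satisfies
\begin{equation}\label{eq:P}
\sup_u|P_u[y]|\lesssim\int_0^1|y_v|\,dv\le\norm y .
\end{equation}
The graphon mean field approximation is the solution of
\begin{equation}\label{eq:ode}
\dot x=x\,Q[x],\qquad x(0)=X(0).
\end{equation}

\begin{lemma}\label{lem:ode}
Under $(A_1)$--$(A_3)$, equation \eqref{eq:ode} has a unique solution in $L_2(0,1]^{\calS}$. It is defined for all $t\ge0$, and each $x(t)$ is a profile.
\end{lemma}

The standard proof is recalled in Section~\ref{proof:ode}.

\subsection{Accuracy of the Approximation}

\begin{theorem}[$L_2$ bias]\label{thm:main}
Assume $(A_1)$--$(A_3)$. There is a constant $C=C(|\calS|,K,L,M)$ such that, for every $N$, every $G^N\in[0,1]^{N\times N}$, every initial configuration and every $t\ge0$,
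\begin{equation}\label{eq:main}
\norm{\chi\,\bigl(\E X(t)-x(t)\bigr)}\le(e^{Ct}-1)\Bigl(\frac1N+\opnorm{G^N-G}\Bigr).
\end{equation}
In particular, if no cell is split, then \eqref{eq:AG} holds with $C_A=C_B=e^{Ct}-1$.
\end{theorem}

The proof is in Sections~\ref{proof:lemmas} and~\ref{proof:main}. Two probability vectors are at distance at most $\sqrt2$, so the theorem gives, on the whole interval,
\begin{equation}\label{eq:whole}
\norm{\E X(t)-x(t)}\le(e^{Ct}-1)\Bigl(\frac1N+\opnorm{G^N-G}\Bigr)+\sqrt{\frac{2m_N}{N}} .
\end{equation}
Hence \eqref{eq:AG} also holds in the presence of split cells along any sequence for which $\sqrt N\,\opnorm{G^N-G}$ stays bounded away from zero. With the $L_1$ norm on its left-hand side, \eqref{eq:AG} holds under $(A_1)$--$(A_3)$ alone, because the split cells then contribute at most $\sqrt2\,m_N/N$. In $L_2$, the last term of \eqref{eq:whole} has the right order and cannot be dropped.

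\begin{proposition}[Effect of a split cell]\label{prop:example}
There is a model that satisfies $(A_1)$--$(A_3)$, with $G^N=G=1$, such that
\[
\norm{\E X(t)-x(t)}=\frac{1-e^{-t}}{\sqrt N}\qquad\text{for all odd $N$ and all $t\ge0$.}
\]
\end{proposition}

\subsection{Bounds for Two Sampling Methods}

We record what the theorem gives for the two constructions of $G^N$ considered by Allmeier and Gast. The proposition and both corollaries are proved in Section~\ref{proof:rest}.

\begin{corollary}[Discretized graphon]\label{cor:det}
Assume $(A_1)$--$(A_3)$ and let $G^N_{kl}=G_{k/N,l/N}$. Outside the cells that have one of $a_1,\dots,a_{K-1}$ in their interior, the $L_2$ norm of $\E X(t)-x(t)$ is at most $(e^{Ct}-1)/N$. If $G$ and the rates are Lipschitz, one can take $K=1$, and no cell is excluded.
\end{corollary}

\begin{corollary}[Random graph]\label{cor:rand}
Assume $(A_1)$--$(A_3)$ and let $G$ be symmetric. For $k<l$, let $G^N_{kl}=G^N_{lk}$ be independent Bernoulli variables with means $G_{k/N,l/N}$, and let $G^N_{kk}=0$. With probability at least $1-4e^{-N}$ over the graph,
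\[
\norm{\E X(t)-x(t)}\le\frac{Ce^{Ct}}{\sqrt N}
\]
for all initial configurations and all $t\ge0$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ode}}\label{proof:ode}

Let $\pi$ truncate each coordinate to $[0,1]$. On the space of bounded Borel functions with the supremum norm, the map $y\mapsto y\,Q[\pi y]$ is Lipschitz on bounded sets and grows at most linearly. So $\dot x=x\,Q[\pi x]$ has a global solution starting from $X(0)$. For each $u$, this is the forward equation of a Markov chain on $\calS$ with time-dependent generator $Q_u[\pi x(t)]$. Hence $x(t)$ is a profile, $\pi x=x$, and $x$ solves \eqref{eq:ode}. By \eqref{eq:P}, the map $y\mapsto y\,Q[y]$ is Lipschitz on bounded subsets of $L_2$, which gives uniqueness. \qed

\subsection{Two Deterministic Estimates}\label{proof:lemmas}

\begin{lemma}[Integration by parts]\label{lem:parts}
Let $w$ be a kernel with $|w|\le M_w$ such that, for each $u$, the function $v\mapsto w_{uv}$ is $L_w$-Lipschitz on each of $\calA_1,\dots,\calA_K$. Then, for every kernel $D$,
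\[
\norm{\int_0^1w_{\cdot v}\,D_{\cdot v}\,dv}\le(KM_w+L_w)\,\opnorm D .
\]
\end{lemma}

\begin{proof}
Fix $\calA_i=(a,a']$. For $v\in\calA_i$, put $\Phi_v(u)=\int_a^vD_{u\xi}\,d\xi$. This function is the image under $D$ of an indicator function, so $\norm{\Phi_v}\le\opnorm D$. For each $u$, integration by parts gives
\[
\Bigl|\int_a^{a'}w_{uv}D_{uv}\,dv\Bigr|
=\Bigl|w_{ua'}\Phi_{a'}(u)-\int_a^{a'}(\partial_vw_{uv})\,\Phi_v(u)\,dv\Bigr|
\le M_w|\Phi_{a'}(u)|+L_w\int_a^{a'}|\Phi_v(u)|\,dv .
\]
By Minkowski's inequality, the right-hand side has $L_2$ norm at most $(M_w+L_w(a'-a))\opnorm D$. It remains to sum over $i$.
\end{proof}

The lemma applies, with $M_w,L_w\lesssim1$, to every entry of $R^\sigma_{uv}$ and of $R^\sigma_{uv}G_{uv}$. From here on we write
\[
\eps=\frac1N+\opnorm{G^N-G}\le2 .
\]

\begin{lemma}[Difference of the rates]\label{lem:rates}
Every profile $y$ satisfies $\norm{\chi\,(Q^N[y]-Q[y])}\lesssim\eps$.
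\end{lemma}

\begin{proof}
The difference $Q^N_u[y]-Q_u[y]$ equals
\[
\bigl(R^{\uni}_{\bar u}-R^{\uni}_u\bigr)
+\sum_\sigma\int_0^1\bigl(R^\sigma_{\bar u\bar v}-R^\sigma_{uv}\bigr)G^N_{uv}\,y_{v,\sigma}\,dv
+\sum_\sigma\int_0^1R^\sigma_{uv}\,\bigl(G^N_{uv}-G_{uv}\bigr)y_{v,\sigma}\,dv .
\]
If $\chi_u=1$, replacing $\bar u$ by $u$ changes a rate by at most $L/N$. So does replacing $\bar v$ by $v$, except for $v$ in at most $K-1$ cells, where the change is at most $M$. The first two terms are therefore $\lesssim1/N$ in norm whenever $\chi_u=1$. To each entry of the third term, apply Lemma~\ref{lem:parts} with $D_{uv}=(G^N_{uv}-G_{uv})\,y_{v,\sigma}$. Since $0\le y_{v,\sigma}\le1$, we have $\opnorm D\le\opnorm{G^N-G}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Put
\[
Z=\chi\,(X-x),\qquad b(t)=\norm{\E Z(t)},\qquad V(t)=\sup_{\norm f\le1}\E\bigl[\ip f{Z(t)}^2\bigr],
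\]
where the supremum is over deterministic $f\in L_2(0,1]^{\calS}$. Then $Z(0)=0$. Both $b$ and $V$ are bounded, $b$ is continuous, and $V$ is measurable as a supremum of continuous functions.

\paragraph{The drift of the error.}
The drift of $Z$ is $H=\chi\,(XQ^N[X]-xQ[x])$. Since $Q[X]-Q[x]=P[X-x]$,
\begin{equation}\label{eq:H}
H=\chi XP[Z]+ZQ[x]+\rho,\qquad
\rho=\chi X\bigl(Q^N[X]-Q[X]+P[(1-\chi)(X-x)]\bigr).
\end{equation}
The split cells have total length at most $K/N$. So Lemma~\ref{lem:rates} and \eqref{eq:P} give $\norm\rho\lesssim\eps$ in every configuration.

\paragraph{The second moment.}
Fix $f$ with $\norm f\le1$. A jump of particle $k$ from $s$ to $s'$ changes $\ip fZ$ by $\int_{I_k}\chi_u(f_{u,s'}-f_{u,s})\,du$. By the Cauchy--Schwarz inequality, the square of this change is at most $\frac2N\int_{I_k}|f_u|^2du$. Each particle jumps at total rate at most $2|\calS|M$. Summing over $k$ in Kolmogorov's forward equation, we get
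\begin{equation}\label{eq:forward}
\frac{d}{dt}\E\bigl[\ip fZ^2\bigr]\le2\,\E\bigl[\ip fZ\ip fH\bigr]+\frac{4|\calS|M}{N}
\le V+\E\bigl[\ip fH^2\bigr]+\frac{4|\calS|M}{N}.
\end{equation}
By \eqref{eq:H} and $|X_u|=1$,
\[
|\ip fH|\le\norm{P[Z]}+\bigl|\ip{fQ[x]^{\mathsf T}}{Z}\bigr|+\norm\rho .
\]
For each $u$, each entry of $P_u[Z]$ has the form $\ip gZ$ with $g$ deterministic and $\norm g\lesssim1$. The function $fQ[x]^{\mathsf T}$ is also deterministic, with norm $\lesssim1$. Hence $\E[\ip fH^2]\lesssim V+\eps^2\lesssim V+\eps$. Integrating \eqref{eq:forward} and taking the supremum over $f$ gives
\begin{equation}\label{eq:V}
V(t)\lesssim\int_0^t\bigl(V(\tau)+\eps\bigr)\,d\tau .
\end{equation}

\paragraph{The first moment.}
Substitute $\chi X=\chi x+Z$ in \eqref{eq:H} and take expectations:
\[
\frac d{dt}\E Z=\E H=\chi\,xP[\E Z]+(\E Z)\,Q[x]+\E\rho+\E\bigl[ZP[Z]\bigr].
\]
By \eqref{eq:P}, the first three terms have norm $\lesssim b+\eps$. The $(u,s')$ component of the last term is
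\[
\sum_{s,\sigma}\int_0^1(R^\sigma_{uv})_{ss'}\,G_{uv}\,\Gamma^{s\sigma}_{uv}\,dv,
\qquad\text{where }\Gamma^{s\sigma}_{uv}=\E[Z_{u,s}Z_{v,\sigma}].
\]
For scalar functions $g,h$ of norm at most one, the Cauchy--Schwarz inequality gives
\[
\Bigl|\iint g_u\,\Gamma^{s\sigma}_{uv}\,h_v\,du\,dv\Bigr|
=\Bigl|\E\Bigl[\int_0^1g_uZ_{u,s}\,du\int_0^1h_vZ_{v,\sigma}\,dv\Bigr]\Bigr|\le V .
\]
Thus $\opnorm{\Gamma^{s\sigma}}\le V$, and Lemma~\ref{lem:parts} yields $\norm{\E[ZP[Z]]}\lesssim V$. Consequently,
\begin{equation}\label{eq:b}
b(t)\lesssim\int_0^t\bigl(b(\tau)+V(\tau)+\eps\bigr)\,d\tau .
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:V} and \eqref{eq:b}, the function $\varphi=b+V+\eps$ satisfies $\varphi(t)\le\eps+C\int_0^t\varphi(\tau)\,d\tau$. Gr\"onwall's inequality gives $\varphi(t)\le\eps e^{Ct}$. Hence $b(t)\le(e^{Ct}-1)\eps$, which is \eqref{eq:main}. \qed

\subsection{Proofs of Proposition~\ref{prop:example} and of the Corollaries}\label{proof:rest}

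\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $\calS=\{0,1\}$ and $r^{\uni}_{u,0\to1}=\mathbf 1_{\{u>1/2\}}$. Let all other rates vanish, and start all particles in state $0$. Then
\[
x_{u,1}(t)=(1-e^{-t})\mathbf 1_{\{u>1/2\}},\qquad
\E X_{u,1}(t)=(1-e^{-t})\mathbf 1_{\{\bar u>1/2\}} .
\]
For odd $N$, the two indicators differ exactly on $(\frac12-\frac1{2N},\frac12]$. On this interval, both coordinates of $\E X_u(t)-x_u(t)$ have absolute value $1-e^{-t}$. The squared norm is therefore $(1-e^{-t})^2/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Multiply the pairwise rates by $G_{uv}$, and replace both $G^N$ and $G$ by $1$. This changes neither \eqref{eq:rate} nor \eqref{eq:ode}. The new rates are bounded by $M$ and are piecewise Lipschitz for the same partition, with constant $L(1+M)$. Apply Theorem~\ref{thm:main}, in which the graph term is now zero.
\end{proof}

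\begin{proof}[Proof of Corollary~\ref{cor:rand}]
We use the following bound \citep[Corollary~4.4.8]{vershynin2018}. Suppose that the entries on and above the diagonal of a symmetric $N\times N$ matrix are independent, centered and bounded by $1$ in absolute value. Then, for every $\theta>0$, its spectral norm is at most $c(\sqrt N+\theta)$ with probability at least $1-4e^{-\theta^2}$, where $c$ is an absolute constant.

Let $\bar G^N$ be the mean of the random matrix $G^N$. The operator norm of a step kernel is the spectral norm of its matrix divided by $N$. Taking $\theta=\sqrt N$ therefore gives $\opnorm{G^N-\bar G^N}\le2c/\sqrt N$ with probability at least $1-4e^{-N}$. Moreover, $|\bar G^N-G|$ is at most $2L/N$ outside a set of area at most $2K/N$, and at most $1$ everywhere. The operator norm of a kernel is at most its $L_2$ norm, so $\opnorm{\bar G^N-G}\lesssim N^{-1/2}$. The result follows from \eqref{eq:whole}.
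\end{proof}

\section{Conclusion}

For pairwise interactions with a piecewise Lipschitz graphon and piecewise Lipschitz rates, two moment equations suffice to bound the bias of the graphon mean field approximation over a finite time horizon. The graph error and the second moments of the particle error both enter the equation for the mean as kernels of small operator norm, and one integration by parts controls both. The resulting $L_2$ bound has order $1/N+\opnorm{G^N-G}$ outside the at most $K-1$ cells split by a jump of the rates. These cells can add an error of order $N^{-1/2}$, and no more.

\end{document}
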